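# Convexity and error bounds for expectation propagation with log-concave likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal-likelihood PAC-Bayes bound tracks the test error of deep networks closely. It is evaluated with expectation propagation (EP), which has lacked an accuracy guarantee and was not known to have a unique answer. We study EP for a Gaussian prior and $m$ log-concave likelihood factors, each taking values in $[0,1]$ and depending on one latent value. Let $F$ be the negative log marginal likelihood and $F_{\rm EP}$ its EP estimate. We prove that 1) the EP free energy is strictly geodesically convex and EP has exactly one fixed point; and 2) $F\le 10F_{\rm EP}$. For zero-mean Gaussian process classification with the step or probit likelihood we prove that 3) for every kernel and every training set of positive marginal likelihood,
$$\tfrac12F\le F_{\rm EP}\le(1+o(1))\frac{\ln m}{\ln\ln m}\,F .$$
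For the step likelihood the upper factor is optimal, including its constant. For the logistic likelihood we obtain the upper factor $O(\ln m)$. Doubling the EP estimate therefore makes the computed generalization bound rigorous for Gaussian process posteriors, and EP cannot change the bound's asymptotic learning-curve exponent. A descent method converges to the fixed point. We do not prove that the classical EP iteration does.

## 1 Introduction

A generalization bound is a guarantee only if the quantities in it can be evaluated reliably. Valle-Pérez and Louis (2020) bound the error of a Bayesian classifier by roughly $F/m$, where $F=-\ln P(S)$ and $P(S)$ is the marginal likelihood of a training set $S$ of size $m$. With the Gaussian process (GP) prior of an infinitely wide network, their bound follows the measured error across datasets, architectures and training set sizes.

For such a prior, $P(S)$ is a Gaussian orthant probability in thousands of dimensions. They estimate it by expectation propagation (Opper and Winther, 2000; Minka, 2001). They name the missing guarantee for this step as one obstacle to rigour, and they suspect it of causing the gaps between predicted and measured learning-curve exponents.

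The difficulty goes well beyond this application. EP is a standard method for GP classification and is remarkably accurate in experiments (Kuss and Rasmussen, 2005; Nickisch and Rasmussen, 2008). Yet it is defined by nonlinear equations whose solutions are stationary points of a free energy that is not convex in the usual parameters. To our knowledge it has been open whether log-concave likelihoods give a unique solution, and whether the estimate must be anywhere near the truth.

Here we answer both questions. In Section 2 we list what is needed from an approximation, and in Section 3 we fix notation and review earlier work. In Section 4 we show that EP solves a convex problem, once covariances are interpolated geometrically. In Section 5 we bound its error on both sides, with no condition on the kernel, and deduce a rigorous generalization bound. In Section 6 we determine asymptotically the largest factor by which EP can overestimate $F$ for the step likelihood. All proofs are in Appendix A.

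## 2 Desiderata for approximations of the marginal likelihood

An estimate of $F$ that is to be used in a generalization bound should have four properties.

- **E.1 well defined:** It should exist, and should not depend on initialization or on the order of updates.
- **E.2 safe:** A known multiple of it should be at least $F$, so that the bound stays valid.
- **E.3 tight:** It should exceed $F$ by less than any power of $m$, so that learning-curve exponents are preserved.
- **E.4 computable:** Some algorithm should provably converge to it.

These should hold for every kernel, because little is known about the kernel matrices of deep architectures on real data.

## 3 Expectation propagation

### 3.1 Notation for the inference problem

We write the latent values as $f_i=z_i\cdot w$, where $z_1,\dots,z_m\in\mathbb R^n$ are nonzero and $w\sim p=N(0,I)$. Every centred Gaussian vector with positive variances has this form, even if its covariance is singular. **Throughout, the likelihoods $t_i:\mathbb R\to[0,1]$ are log-concave and**
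$$P(S)=\mathbf E_p\prod_{i=1}^m t_i(f_i)>0 .$$
We put $F=-\ln P(S)$ and $V_i=-\ln t_i$, and let $I_i$ be the interior of the interval on which $t_i>0$. A nonzero prior mean can be absorbed into the $t_i$.

In *zero-mean GP classification*, with kernel $K$ and labels $y_i=\pm1$, we have $z_i\cdot z_j=y_iy_jK(x_i,x_j)$. All the $t_i$ then equal the *step* function $\mathbb 1[f>0]$, the *probit* $\Phi(f)$, or the *logistic* function $1/(1+e^{-f})$. Here $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $\bar\Phi=1-\Phi$.

For a nondegenerate Gaussian $q=N(\mu,\Sigma)$ we write $\mu_i=z_i\cdot\mu$ and $\sigma_i^2=z_i^\top\Sigma z_i$. With $d(\kappa)=\frac12(\kappa-1-\ln\kappa)$, its divergence from the prior is
$$\mathrm{KL}(q):=\mathrm{KL}(q\|p)=\tfrac12|\mu|^2+\sum_jd(\lambda_j(\Sigma)),$$
where the $\lambda_j(\Sigma)$ are the eigenvalues of $\Sigma$.

### 3.2 The fixed-point equations

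EP replaces each $t_i$ by a *site* $\tilde t_i(f)=\exp(\nu_if-\tau_if^2/2)$. The sites define $q\propto p\prod_i\tilde t_i(f_i)$ and the *cavities* $c_i(f)=N(f;\mu_i,\sigma_i^2)/\tilde t_i(f)$.

**Definition 3.1.** The sites form an *EP fixed point* if $q$ and all the cavities are normalizable and, for every $i$, the density proportional to $c_it_i$ has mean $\mu_i$ and variance $\sigma_i^2$. The EP estimate of $F$ is then
$$F_{\rm EP}=-\ln\mathbf E_p\prod_i\tilde t_i(f_i)-\sum_i\ln\frac{\int c_it_i}{\int c_i\tilde t_i}.\tag{1}$$

### 3.3 Comparing existing results against the desiderata

- **E.1** The free-energy description of fixed points is due to Minka (2001), Heskes and Zoeter (2002) and Opper and Winther (2005). Seeger (2008) showed that log-concavity keeps the site precisions nonnegative. These results do not give uniqueness. Gaussian variational inference is a convex problem for log-concave likelihoods (Challis and Barber, 2013), but its objective is different, and is infinite for the step likelihood.
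- **E.2 and E.3** Dehaene and Barthelmé (2015, 2018) prove accuracy results for smooth likelihoods in fixed dimension as the sample grows. In GP classification the dimension grows with the sample. Opper et al. (2013) derive perturbative corrections to (1). Cunningham et al. (2011) study Gaussian probabilities experimentally and identify redundant constraints as a source of error. None of these works bounds the error for all kernels.
- **E.4** Double-loop algorithms reach stationary points (Opper and Winther, 2005; Seeger and Nickisch, 2011). Convergence of the classical iteration for log-concave likelihoods is a conjecture that Rasmussen and Williams (2006) attribute to Csató.

Randomized integration can approximate log-concave integrals to any accuracy in polynomial time (Lovász and Vempala, 2006). It is much more expensive than EP and says nothing about the values EP returns.

## 4 Convexity of the EP free energy

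For $u\in I_i$ and $s,\sigma>0$, define
$$W_i(u,s)=\sup_{\alpha\in\mathbb R}\Big[-\ln\int t_i(f)\,e^{-\alpha(f-u)}N(f;u,s^2)\,df\Big],$$
$$J_i(u,\sigma)=\sup_{\kappa>0}\big[W_i(u,\sigma/\sqrt\kappa)-d(\kappa)\big].$$
Let $\mathcal Q$ be the set of nondegenerate Gaussians with $\mu_i\in I_i$ for all $i$. It is nonempty because $P(S)>0$. On $\mathcal Q$ we use the following form of the EP free energy:
$$G(q)=\mathrm{KL}(q)+\sum_iJ_i(\mu_i,\sigma_i).$$

A *geodesic* is a curve $\theta\mapsto N(\mu+\theta\eta,\;Ae^{\theta D}A^\top)$ with $A$ invertible and $D$ diagonal. Two positive definite matrices can be diagonalized simultaneously by congruence, so any two members of $\mathcal Q$ are joined by a geodesic in $\mathcal Q$.

**Theorem 4.1 (convexity and uniqueness).** *Under the assumptions of Section 3.1:*

1. *$G$ is finite, and strictly convex along every nonconstant geodesic in $\mathcal Q$.*
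2. *EP has exactly one fixed point. Its Gaussian is the unique minimizer of $G$, and $F_{\rm EP}=\min G$.*
3. *Fix $q_0\in\mathcal Q$ and $0<\kappa_0<e^{-1-2G(q_0)}$. Let $G_0$ be defined like $G$, with $\kappa$ restricted to $[\kappa_0,1]$. Then $G_0$ is continuously differentiable, and gradient descent on $G_0$ from $q_0$ with Armijo line search converges to the EP Gaussian.*

The main step is that $W_i$ is jointly convex in $(u,\ln s)$. We deduce this from a refined Poincaré inequality, using the argument by which Cordero-Erausquin, Fradelizi and Maurey (2004) proved the (B) conjecture on dilates of symmetric convex sets. No symmetry is needed here, because the tilt $\alpha$ keeps the measure centred. Geodesic convexity of $\ln z^\top\Sigma z$ is familiar from covariance estimation (Wiesel, 2012).

## 5 Error bounds for the marginal likelihood

By Theorem 4.1, every trial Gaussian gives an upper bound on $F_{\rm EP}$. Conversely, the fixed-point equations let us exhibit enough prior mass to bound $F$.

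**Theorem 5.1 (accuracy of EP).**

1. *Under the assumptions of Section 3.1, $F\le10F_{\rm EP}$.*
2. *In zero-mean GP classification with the step or probit likelihood, $F\le2F_{\rm EP}$. If $m\ge8$, then also $F_{\rm EP}\le4F\ln m$.*
3. *In zero-mean GP classification with the logistic likelihood and $m\ge8$, we have $F_{\rm EP}\le CF\ln m$ for an absolute constant $C$.*

On a given dataset, the EP solution also supplies its own bracket for $F$. Put $\psi(r)=-\ln(1-2\bar\Phi(r))$.

**Proposition 5.2.** *In zero-mean GP classification with the step likelihood, let $q$ be the EP Gaussian and $r_i=\mu_i/\sigma_i$. Let $\bar r$ be the geometric mean of the $r_i$ with weights proportional to $\tau_i\sigma_i^2$. Then*
$$\frac{\mathrm{KL}(q)}{\bar r^{\,2}}\le F\le\mathrm{KL}(q)+\tfrac12|\mu|^2+\sum_i\psi(r_i)\le2F_{\rm EP}.$$

We now return to generalization. Let $\epsilon(h)$ be the misclassification probability of $h$. For a realizable data distribution, Valle-Pérez and Louis (2020) prove that, with probability at least $1-\delta$ over $S$ and then at least $1-\gamma$ over a posterior sample $h$,
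$$-\ln(1-\epsilon(h))<\frac{F+\ln(m/(\delta\gamma))}{m-1}.$$
Theorem 5.1(2) immediately gives the following.

**Corollary 5.3 (a rigorous bound from EP).** *Take a zero-mean GP prior, the step likelihood, and a realizable distribution with $P(S)>0$ almost surely. With the same probabilities,*
$$-\ln(1-\epsilon(h))<\frac{2F_{\rm EP}+\ln(m/(\delta\gamma))}{m-1}.$$
*Moreover, for any exponent $\beta$, we have $\mathbf E_SF/m=m^{-\beta+o(1)}$ if and only if $\mathbf E_SF_{\rm EP}/m=m^{-\beta+o(1)}$.*

## 6 Optimality of the error bounds

The logarithm in Theorem 5.1(2) can be reduced slightly, but it cannot be replaced by a constant.

**Theorem 6.1 (worst case of EP).** *Let $R_m$ be the supremum of $F_{\rm EP}/F$ in zero-mean GP classification with the step likelihood, over all kernels and all training sets of size $m$ with $P(S)>0$. Then*
$$R_m=(1+o(1))\frac{\ln m}{\ln\ln m}.$$
*The upper bound also holds for the probit likelihood.*

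The extremal example repeats about $\ln m\,\ln\ln m$ equicorrelated points many times each. It quantifies the effect of redundancy observed by Cunningham et al. (2011).

The zero mean is needed for these upper bounds. Take $n=1$, all $z_i=1$, and $t_i=\mathbb 1[f>-a]$ with $a=\sqrt{\ln m}$. Then $F=-\ln\Phi(a)\le m^{-1/2}$. Choosing $\kappa=1$ and $\alpha=0$ shows that $J_i\ge\bar\Phi((a+\mu_i)/\sigma_i)$. If $\mathrm{KL}(q)$ is below a small absolute constant, it follows for large $m$ that $\sum_iJ_i\ge m\bar\Phi(1.1a)\to\infty$. So $F_{\rm EP}$ is bounded away from zero, and $F_{\rm EP}/F=\Omega(\sqrt m)$.

## 7 Evaluating EP against the desiderata

- **E.1** ✓ The fixed point exists and is unique for all the likelihoods of Section 3.1.
- **E.2** ✓ The factor is $10$ in general, and $2$ for zero-mean step and probit classification. We do not know the best constants.
- **E.3** ✓ In zero-mean classification the loss is at most logarithmic. A logarithm can still bias an exponent fitted over a short range of $m$. Proposition 5.2 bounds the error at each $m$.
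- **E.4** Partly met. A descent method converges, and every EP schedule that reaches a fixed point reaches the same one. We give no bound on running time and do not settle Csató's conjecture.

## 8 Discussion

### 8.1 Why EP behaves well for log-concave likelihoods

The free energy adds $m$ marginal entropy corrections to one joint entropy, and these corrections spoil convexity in the usual coordinates. In logarithmic scale, a Gaussian marginal entropy is linear. What remains of each correction is convex, because of the factor $\frac12$ in Lemma A.1.

Tightness in classification has a separate cause. The posterior lives on a cone, so its mean can be scaled up until a Gaussian violates almost none of the constraints. A scale factor of order $\sqrt{\ln m}$ suffices, however the constraints are correlated.

### 8.2 Future work

Corollary 5.3 concerns the posterior of the GP whose kernel is supplied to EP. It does not cover finite width, Monte Carlo error in the kernel, or training by stochastic gradient descent. Within EP, the next questions are whether the convexity extends to factors depending on several latent values, as in multi-class classification, and whether it can be used to analyse the classical iteration.

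## Appendix A. Proofs

We use four standard facts.

- **(F1)** Under a density proportional to $N(a,\Sigma)$ times a log-concave function, $\operatorname{Var}g\le\mathbf E\,\nabla g^\top\Sigma\nabla g$. In particular, the covariance is at most $\Sigma$ (Brascamp and Lieb, 1976).
- **(F2)** Linear images of log-concave laws are log-concave. A real log-concave variable with mean $u$ and variance $\sigma^2$ has mass at least $1/e$ on each side of $u$, and density at most $1/\sigma$ (Lovász and Vempala, 2007). Hence each tail beyond $u\pm\sigma/10$ has mass at least $1/4$. If the variable is nonnegative, then $\sigma\le u$ (Barlow and Proschan, 1965).
- **(F3)** If $(X_i)$ is a centred Gaussian vector and the $g_i\ge0$ are even and nonincreasing on $[0,\infty)$, then $\mathbf E\prod g_i(X_i)\ge\prod\mathbf Eg_i(X_i)$. Šidák (1967) proves this for indicators of symmetric intervals. Integrating over level sets gives the general case.
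- **(F4)** Replacing a law by the Gaussian with the same mean and covariance does not increase its divergence from any Gaussian.

### A.1 A variance inequality

**Lemma A.1.** *Consider a density on $\mathbb R$ proportional to a bounded log-concave function $t$ times a Gaussian of precision $\lambda$. For every quadratic polynomial $g$,*
$$\lambda\operatorname{Var}g\le(\mathbf Eg')^2+\tfrac12\operatorname{Var}g'.$$

*Proof.* We follow Cordero-Erausquin et al. (2004), who treat the case $\mathbf Eg'=0$. By scaling, take $\lambda=1$.

The convolution $t_\varepsilon$ of $t$ with $N(0,\varepsilon)$ is smooth and positive, and $0\le-(\ln t_\varepsilon)''\le1/\varepsilon$. As $\varepsilon\to0$, all moments of the corresponding densities converge, by dominated convergence. So we may assume that the density is $e^{-U}$, with $U$ smooth and $1\le U''\le C$.

Put $h(x)=e^{U(x)}\int_x^\infty(g-\mathbf Eg)e^{-U}$. Then $U'h-h'=g-\mathbf Eg$, and $h,h',h''$ grow at most polynomially. Integration by parts gives $\operatorname{Var}g=\mathbf E[g'h]$. Substitute $g'=U''h+U'h'-h''$, integrate by parts again, and apply (F1):
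$$\operatorname{Var}g=\mathbf E[U''h^2]+\mathbf E[h'^2]\ge\mathbf Eh^2+\operatorname{Var}h=(\mathbf Eh)^2+2\operatorname{Var}h.$$
By Cauchy–Schwarz,
$$\operatorname{Var}g=\mathbf Eg'\,\mathbf Eh+\operatorname{Cov}(g',h)\le\big[(\mathbf Eg')^2+\tfrac12\operatorname{Var}g'\big]^{1/2}\big[(\mathbf Eh)^2+2\operatorname{Var}h\big]^{1/2}.$$
The last factor is at most $(\operatorname{Var}g)^{1/2}$, which proves the claim. ∎

### A.2 Properties of a single site

We drop the index $i$. The mean of the density proportional to $t(f)e^{-\alpha(f-u)}N(f;u,s^2)$ has strictly negative derivative in $\alpha$, and ranges over $I$. So for $u\in I$ there is a unique $\alpha=\alpha(u,s)$ for which this mean equals $u$. It depends smoothly on $(u,s)$ and attains the supremum defining $W$. Call the resulting density $\rho_{u,s}$ and its variance $v=v(u,s)$.

**Lemma A.2.** *We have $\partial_uW=-\alpha$ and $\partial_{\ln s}W=1-v/s^2\ge0$. The variance $v$ is strictly increasing in $s$. The function $W$ is jointly convex in $(u,\ln s)$.*

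*Proof.* The derivatives follow from the envelope theorem, and $v\le s^2$ by (F1).

Write $x=\ln s$ and $\lambda=s^{-2}$. Under $\rho_{u,s}$, put $X=f-u$, $k_3=\mathbf EX^3$ and $k_4=\operatorname{Var}(X^2)$. Let dots denote derivatives along a straight line in $(u,x)$. The derivative of $\ln\rho_{u,s}(f)$ is
$$cX+b(X^2-v),\qquad c=\lambda\dot u-\dot\alpha,\quad b=\lambda\dot x.$$
Therefore
$$\dot u=cv+bk_3,\qquad\dot v=ck_3+bk_4.$$
Taking $\dot u=0$ and $\dot x=1$ gives $\dot v=\lambda(k_4-k_3^2/v)$. This is positive, since $X^2$ is not an affine function of $X$.

Along a general line, differentiating $\dot W=-\alpha\dot u+(1-\lambda v)\dot x$ gives
$$\ddot W=(c-\lambda\dot u)\dot u+\frac{2b^2v}{\lambda}-b\dot v=c^2v-\lambda\dot u^2+\frac{2b^2v}{\lambda}-b^2k_4.$$
Lemma A.1, applied to $g=\lambda\dot uX+bX^2$, says that
$$\lambda^2\dot u^2v+2\lambda\dot u\,bk_3+b^2k_4\le\lambda\dot u^2+\frac{2b^2v}{\lambda}.$$
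Substitute $bk_3=\dot u-cv$ and combine the last two displays. This yields $\ddot W\ge v(c-\lambda\dot u)^2\ge0$. ∎

We record some consequences. Put $s=\sigma/\sqrt\kappa$. The expression maximized in the definition of $J$ satisfies
$$\partial_{\ln s}\big[W(u,s)-d(\sigma^2/s^2)\big]=\frac{\sigma^2-v(u,s)}{s^2}.\tag{2}$$
So a solution of $v(u,s)=\sigma^2$, if there is one, is the unique maximizer.

By the definition of $\rho=\rho_{u,s}$, we have $W(u,s)=\mathrm{KL}(\rho\|N(u,s^2))+\mathbf E_\rho V$. Hence
$$v(u,s)=\sigma^2\quad\Longrightarrow\quad J(u,\sigma)=\mathrm{KL}(\rho\|N(u,\sigma^2))+\mathbf E_\rho V.\tag{3}$$
Taking $\kappa=1$ and then $\alpha=0$ gives
$$J(u,\sigma)\ge W(u,\sigma)\ge-\ln\mathbf E_{N(u,\sigma^2)}t\ge0.\tag{4}$$

Now let $\rho$ be any density with mean $u$, variance at most $\sigma^2$ and entropy $H(\rho)$. Jensen's inequality gives $W(u,s)\le\mathrm{KL}(\rho\|N(u,s^2))+\mathbf E_\rho V$ for every $s$. Subtracting $d(\sigma^2/s^2)$, we get
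$$J(u,\sigma)\le\tfrac12\ln(2\pi e\sigma^2)-H(\rho)+\mathbf E_\rho V.$$
A narrow uniform density shows that $J$ is finite.

Finally, let $m\ge8$ and put
$$a^2=2\ln m+2\ln\ln m,$$
so that $4\le a^2\le4\ln m$. Take $\rho$ to be $N(u,\sigma^2)$ conditioned on $|f-u|\le a\sigma$. Using $\bar\Phi(a)\le\varphi(a)/a$, the entropy difference above is
$$\psi(a)+\frac{a\varphi(a)}{1-2\bar\Phi(a)}\le0.63\,a\,e^{-a^2/2}\le\frac1m.$$
Thus, if $t$ is nondecreasing,
$$J(u,\sigma)\le\frac1m+\sup_{f>u-a\sigma}V(f).\tag{5}$$

### A.3 Proof of Theorem 4.1

*Convexity.* Along a geodesic, $\mu_i$ and $\ln\det\Sigma$ are affine in $\theta$. The function
$$|\mu+\theta\eta|^2+\sum_j|Ae_j|^2e^{\theta D_{jj}}$$
is strictly convex unless the geodesic is constant. Hence so is $\mathrm{KL}(q)$. Also,
$$\ln\sigma_i=\tfrac12\ln\sum_j(A^\top z_i)_j^2e^{\theta D_{jj}}$$
is convex. By Lemma A.2, $W_i$ is convex in $(u,\ln s)$ and nondecreasing in $s$. So $W_i(\mu_i,\sigma_i/\sqrt\kappa)$ is convex in $\theta$ for every $\kappa$, and so is any supremum over $\kappa$.

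This proves part 1. It also proves strict geodesic convexity of $G_0$ and, for each $\kappa\in(0,\infty)^m$, of
$$L_\kappa(q)=\mathrm{KL}(q)+\sum_i\big[W_i(\mu_i,s_i)-d(\kappa_i)\big],\qquad s_i=\sigma_i/\sqrt{\kappa_i}.$$

*Fixed points as stationary points.* Evaluate $\alpha_i$ and $v_i$ at $(\mu_i,s_i)$, and put $\ell_i=1-v_i/s_i^2\ge0$. By Lemma A.2, $q$ is stationary for $L_\kappa$ exactly when
$$\mu=\sum_i\alpha_iz_i,\qquad\Sigma^{-1}=I+\sum_i\frac{\ell_i}{\sigma_i^2}z_iz_i^\top.\tag{6}$$

Given an EP fixed point, let $s_i^2$ be the variance of the $i$th cavity. Up to constant factors we can write
$$\tilde t_i(f)=e^{\alpha_i(f-\mu_i)-\tau_i(f-\mu_i)^2/2},\qquad c_i(f)=e^{-\alpha_i(f-\mu_i)}N(f;\mu_i,s_i^2),\tag{7}$$
for some number $\alpha_i$, with $\tau_i=\sigma_i^{-2}-s_i^{-2}$. Matching means says that this number is the tilt of Section A.2 at $(\mu_i,s_i)$. Matching variances says that $v_i=\sigma_i^2$, and then $\tau_i=\ell_i/\sigma_i^2$. The relation $q\propto p\prod\tilde t_i$ becomes (6).

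Conversely, if $(q,\kappa)$ satisfies (6) and $v_i=\sigma_i^2$ for all $i$, then (7) defines an EP fixed point.

*Uniqueness.* At a fixed point, $q$ is stationary for $L_\kappa$ and so is its unique minimizer. By (2), $L_\kappa(q)=G(q)$. For every $q'\ne q$ in $\mathcal Q$ we therefore have
$$G(q')\ge L_\kappa(q')>L_\kappa(q)=G(q).$$
Thus $q$ is the unique minimizer of $G$. It determines $s_i$ through $v_i=\sigma_i^2$, and hence determines the sites.

*The value.* Expression (1) is unchanged when sites or cavities are rescaled, so we may use (7). Then $\int c_it_i=e^{-W_i(\mu_i,s_i)}$ and $\int c_i\tilde t_i=\sqrt{\kappa_i}$. Moreover,
$$-\ln\mathbf E_p\prod_i\tilde t_i=\mathrm{KL}(q)-\sum_i\mathbf E_q\ln\tilde t_i=\mathrm{KL}(q)+\tfrac12\sum_i(1-\kappa_i).$$
Adding the terms gives $F_{\rm EP}=L_\kappa(q)=G(q)$.

*Existence.* Consider the maximization over $s_i\in[\sigma_i,\sigma_i/\sqrt{\kappa_0}]$ that defines $G_0$. By (2) and Lemma A.2 it has a unique maximizer. There $v_i\le\sigma_i^2$, with equality unless $\kappa_i=\kappa_0$. By Danskin's theorem, $G_0$ is continuously differentiable, and its gradient is that of $L_\kappa$ at the maximizing $\kappa$.

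We have $G_0\ge\mathrm{KL}(q)+\sum_iW_i(\mu_i,\sigma_i)$, and all these terms are nonnegative. The exponential law maximizes entropy on a half-line for a given mean. So if $I_i$ has an endpoint,
$$W_i(u,\sigma)\ge\tfrac12\ln(2\pi\sigma^2)-H(\rho_{u,\sigma})\ge\tfrac12\ln(2\pi\sigma^2)-1-\ln\operatorname{dist}(u,\partial I_i).$$
It follows that the sublevel sets of $G_0$ are compact subsets of $\mathcal Q$. A minimizer $q$ therefore exists, and it satisfies (6).

By (6), $\Sigma^{-1}\succeq I+\ell_iz_iz_i^\top/\sigma_i^2$. Evaluating both quadratic forms at $\Sigma z_i$ gives $\sigma_i^2\ge|\Sigma z_i|^2+\ell_i\sigma_i^2$. Hence
$$\kappa_i\ge\frac{v_i}{s_i^2}=1-\ell_i\ge\frac{|\Sigma z_i|^2}{\sigma_i^2}\ge\lambda_{\min}(\Sigma)\ge e^{-1-2\mathrm{KL}(q)}>\kappa_0.$$
The last step uses $\mathrm{KL}(q)\le G_0(q)\le G(q_0)$. Thus $v_i=\sigma_i^2$ for every $i$, and we have an EP fixed point. This completes part 2.

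*Descent.* Set $G_0=+\infty$ outside $\mathcal Q$. The iterates stay in a compact sublevel set. Every limit point of gradient descent with Armijo line search is stationary (Bertsekas, 1999, Proposition 1.2.1). Strict geodesic convexity allows only one stationary point, which proves part 3. ∎

### A.4 Proof of Theorem 5.1(1)

Let $q=N(\mu,\Sigma)$ be the EP Gaussian, and write $J_i=J_i(\mu_i,\sigma_i)$. By (6), $\Sigma\preceq I$. Define the even log-concave functions
$$g_i(y)=\sqrt{t_i(\mu_i+y)\,t_i(\mu_i-y)},\qquad T(x)=\prod_ig_i(z_i\cdot x).$$
In the integral defining $P(S)$, average the integrand at $\mu+x$ and $\mu-x$. The arithmetic–geometric mean inequality gives
$$P(S)\ge e^{-|\mu|^2/2}\,\mathbf E_pT.\tag{8}$$

We first show that $B_i:=-\ln\mathbf E_{N(0,\sigma_i^2)}g_i$ is at most $9J_i$.

Suppose that $J_i\le0.6$. For numbers $t,t'\in[0,1]$ we have $\sqrt{tt'}\ge t+t'-1$. So (4) gives $B_i\le-\ln(2e^{-J_i}-1)$. This convex function of $J_i$ vanishes at $0$ and is below $2.4$ at $0.6$. Hence $B_i\le4J_i$.

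Suppose that $J_i>0.6$, and let $|y-\mu_i|\le\sigma_i/10$. By convexity, $V_i\ge V_i(y)$ on one of the two half-lines starting at $y$. By (F2), that half-line has mass at least $1/4$ under $\rho_{\mu_i,s_i}$. Then (3) gives $V_i(y)\le4J_i$. Consequently
$$B_i\le4J_i-\ln(2\Phi(0.1)-1)\le4J_i+2.6\le9J_i.$$

Now put $q^\circ=N(0,\Sigma)$ and $B=-\ln\mathbf E_{q^\circ}T$. By (F3), $B\le9\sum_iJ_i$. The law $\hat q=e^BTq^\circ$ is centred, and $\mathrm{KL}(\hat q\|q^\circ)\le B$ because $T\le1$. Write its covariance as $\Sigma^{1/2}M\Sigma^{1/2}$. By (F1), $M\preceq I$.

We have $d(\kappa)\ge(1-\kappa)^2/4$ on $(0,1]$. Together with (F4), this gives the Frobenius norm bounds
$$\|I-M\|^2\le4B,\qquad\|I-\Sigma\|^2\le4\,\mathrm{KL}(q^\circ).$$
By Jensen's inequality and Cauchy–Schwarz,
$$\begin{aligned}-\ln\mathbf E_pT&\le B+\mathbf E_{\hat q}\ln\frac{q^\circ}{p}\\&=B+\mathrm{KL}(q^\circ)+\tfrac12\operatorname{tr}\big[(I-\Sigma)(I-M)\big]\\&\le\big(\sqrt B+\sqrt{\mathrm{KL}(q^\circ)}\big)^2.\end{aligned}$$
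Since $\mathrm{KL}(q)=\mathrm{KL}(q^\circ)+|\mu|^2/2$, inequality (8) gives
$$F\le\Big(\sqrt{\mathrm{KL}(q)}+3\sqrt{\textstyle\sum_iJ_i}\Big)^2\le10\,G(q)=10F_{\rm EP}.\qquad∎$$

### A.5 Proof of Proposition 5.2

From now on, $\pi$ denotes the exact posterior, with mean $\bar\mu$ and covariance $\bar\Sigma$. We write $\bar\mu_i$ and $\bar\sigma_i^2$ for the mean and variance of $f_i$ under $\pi$. The law $\pi$ is log-concave, and
$$F=\mathrm{KL}(\pi\|p)+\sum_i\mathbf E_\pi V_i(f_i).$$
By (F4), for every $\lambda\ge1$,
$$\mathrm{KL}\big(N(\lambda\bar\mu,\bar\Sigma)\big)\le\lambda^2\,\mathrm{KL}(\pi\|p).\tag{9}$$
For the step likelihood, $\mathrm{KL}(\pi\|p)=F$. Also (F2) gives $\bar\sigma_i\le\bar\mu_i$ and, applied to $\rho_{\mu_i,s_i}$, gives $r_i\ge1$.

For the step likelihood, $W_i(u,s)$ depends only on $u/s$. Lemma A.2 then gives $\alpha_i\mu_i=\ell_i$. By (6),
$$|\mu|^2=\sum_i\ell_i=\operatorname{tr}(I-\Sigma),\qquad\text{so}\qquad\mathrm{KL}(q)=-\tfrac12\ln\det\Sigma.$$

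*Upper bound on $F$.* Since $\Sigma\preceq I$, the densities satisfy $p\ge(\det\Sigma)^{1/2}q^\circ$ pointwise. Here $g_i=\mathbb 1[|y|<\mu_i]$, so (8) and (F3) give
$$F\le\tfrac12|\mu|^2+\mathrm{KL}(q)+\sum_i\psi(r_i).$$

*Comparison with $F_{\rm EP}$.* Since $|\mu|^2/2\le\mathrm{KL}(q)$, it suffices to show that $\psi(r_i)\le2J_i$. Write $r=r_i$. Concavity of $\ln\Phi$ gives
$$J_i\ge W_i(\mu_i,\sigma_i)=\sup_\alpha\Big[-\frac{\alpha^2}2-\ln\Phi(r-\alpha)\Big]\ge-\ln\Phi(r)+\frac{\varphi(r)^2}{2\Phi(r)^2}.$$
Using $\Phi^2=1-2\bar\Phi+\bar\Phi^2$ and $\ln(1+y)\le y$, we obtain
$$2J_i-\psi(r)\ge\varphi(r)^2-\frac{\bar\Phi(r)^2}{1-2\bar\Phi(r)}.$$
For $r\ge1$ we have $\varphi(r)\ge1.5\,\bar\Phi(r)$ and $1-2\bar\Phi(r)\ge0.68$. So the right side is nonnegative.

*Lower bound on $F$.* The function
$$q'\mapsto\mathrm{KL}(q')+\sum_i(\ell_i\ln\sigma_i'-\alpha_i\mu_i')$$
is convex along geodesics, and is stationary at $q$ by (6). So for all $q'\in\mathcal Q$,
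$$\mathrm{KL}(q')-\mathrm{KL}(q)\ge\sum_i\ell_i\Big(\frac{\mu_i'}{\mu_i}-1-\ln\frac{\sigma_i'}{\sigma_i}\Big)\ge\sum_i\ell_i\ln\frac{\mu_i'/\sigma_i'}{r_i}.$$
Take $q'=N(\bar r\bar\mu,\bar\Sigma)$. Then $\mu_i'/\sigma_i'\ge\bar r$. Since $\ell_i=\tau_i\sigma_i^2$, the last sum is nonnegative. By (9), $\mathrm{KL}(q)\le\bar r^{\,2}F$. ∎

### A.6 Proof of Theorem 5.1(2) and (3)

For all three likelihoods, $P(S)\le\mathbf E_pt_1(f_1)=1/2$. Hence $F\ge\ln2$.

*Step likelihood.* Proposition 5.2 gives $F\le2F_{\rm EP}$. For the trial Gaussian $N(a\bar\mu,\bar\Sigma)$, inequality (5) gives $J_i\le1/m$. By Theorem 4.1 and (9),
$$F_{\rm EP}\le a^2F+1\le4F\ln m.$$

*Probit likelihood.* Introduce independent standard normals $\xi_i$, and consider the step model with latent values $f_i+\xi_i$. It has the same $P(S)$. We show that it also has the same $F_{\rm EP}$.

Take the fixed point of this step model, whose site precisions are nonnegative. Integrating out $\xi_i$ turns its $i$th site into a site in $f_i$, again of nonnegative precision. Consider the Gaussian formed from the prior and all the sites except the $i$th. Multiplying it by the $i$th likelihood, or by the $i$th site, does not change the conditional law of $f_i$ given $f_i+\xi_i$. That law has an affine mean and a constant variance. So matching two moments of $f_i+\xi_i$ also matches two moments of $f_i$.

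The integrated sites are therefore a probit fixed point, and every term of (1) is unchanged. By uniqueness, the two EP estimates agree.

*Logistic likelihood.* Here $V(f)=\ln(1+e^{-f})$. Use the trial Gaussian $N(\lambda\bar\mu,\bar\Sigma)$ with $\lambda=1+20a$. By (5),
$$J_i\le1/m+V(\lambda\bar\mu_i-a\bar\sigma_i).$$
If $\bar\mu_i\ge\bar\sigma_i/20$, the last term is at most $V(\bar\mu_i)\le\mathbf E_\pi V(f_i)$.

Otherwise put $y=\bar\sigma_i/10-\bar\mu_i$. Then $y\ge\bar\sigma_i/20$ and $y\ge-\bar\mu_i$, so $\lambda\bar\mu_i-a\bar\sigma_i\ge-2\lambda y$. By (F2), $\mathbf E_\pi V(f_i)\ge V(-y)/4$. Hence
$$V(-2\lambda y)\le2\lambda V(-y)\le8\lambda\,\mathbf E_\pi V(f_i)\le\lambda^2\,\mathbf E_\pi V(f_i).$$
Summing over $i$ and using (9) gives $F_{\rm EP}\le\lambda^2F+1\le CF\ln m$. ∎

### A.7 Proof of Theorem 6.1

*Upper bound.* By Section A.6 it suffices to treat the step likelihood. We improve the trial Gaussian by shrinking it in a few directions.

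Fix $b\ge1$ and put $\zeta_i=z_i/\bar\mu_i$. Under $\pi$,
$$\zeta_i\cdot(w-\bar\mu)>-1,\qquad\operatorname{Var}(\zeta_i\cdot w)\le1.$$
Select vectors from among the $\zeta_i$ one at a time, each at distance greater than $1/b$ from the span of those already selected. Stop when this is no longer possible. Let $L$ be their span and $k$ its dimension. Every $\zeta_i$ is then within $1/b$ of $L$.

We first bound $k$. Let $e_1,\dots,e_k$ be the Gram–Schmidt basis of the selected vectors, and put $X_j=e_j\cdot(w-\bar\mu)$. The $j$th selected constraint reads $\beta_jX_j+Y_j>-1$. Here $\beta_j>1/b$, and $Y_j$ is a linear function of $X_1,\dots,X_{j-1}$, so it has mean zero.

By (F2), $\pi(Y_j\le0)\ge1/e$. On that event, the conditional law of $X_j$ given its predecessors is supported in $(-b,\infty)$. Its divergence from $N(0,1)$ is then at least $-\ln\Phi(b)\ge\bar\Phi(b)$. The chain rule gives
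$$F\ge F-\tfrac12|\bar\mu|^2=\mathrm{KL}\big(\pi\|N(\bar\mu,I)\big)\ge k\,\bar\Phi(b)/e.\tag{10}$$

Let $\Pi$ be the orthogonal projection onto $L$, and let $\bar\Sigma_L$ be the covariance of $\Pi w$ on $L$ under $\pi$. Define $\Sigma'=b^{-4}\bar\Sigma_L\oplus I_{L^\perp}$. By (F1), $\bar\Sigma\preceq I$. So $(\Pi\zeta_i)\cdot w$ has standard deviation at most $1+1/b\le2$ under $\pi$, and
$$\zeta_i^\top\Sigma'\zeta_i\le4b^{-4}+b^{-2}.$$

Take $q'=N(\lambda\bar\mu,\Sigma')$ with $\lambda=a(b^{-2}+4b^{-4})^{1/2}$. Then $\mu_i'\ge a\sigma_i'$, so $\sum_iJ_i\le1$ by (5).

By (F4) and data processing, both $|\bar\mu|^2/2$ and $\mathrm{KL}(N(0,\bar\Sigma_L)\|N(0,I_L))$ are at most $F$. Multiplying $\bar\Sigma_L$ by $b^{-4}$ adds at most $2k\ln b$ to the latter. Using (10),
$$F_{\rm EP}\le G(q')\le\Big[\frac{a^2}{b^2}\Big(1+\frac4{b^2}\Big)+1+\frac{2e\ln b}{\bar\Phi(b)}\Big]F+1.$$
Fix $\varepsilon\in(0,1)$ and take $b^2=2(1-\varepsilon)\ln\ln m$. Then $1/\bar\Phi(b)=(\ln m)^{1-\varepsilon+o(1)}$. Since $F\ge\ln2$,
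$$R_m\le\frac{1+o(1)}{1-\varepsilon}\,\frac{\ln m}{\ln\ln m}.$$
Letting $\varepsilon\to0$ proves the upper bound.

*Lower bound.* Let $k=\lceil\ln m\,\ln\ln m\rceil$, and let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^{k+1}$. Take the $z_i$ to be the vectors $e_0+e_j$ for $1\le j\le k$, each occurring at least $\lfloor m/k\rfloor$ times.

The constraints say that $-w_0$ is the smallest of the independent standard normals $-w_0,w_1,\dots,w_k$. Therefore
$$F=\ln(k+1)=(1+o(1))\ln\ln m.$$

Let $q$ be the EP Gaussian. We claim that $G(q)\ge(1-o(1))\ln m$, and may assume that $G(q)\le\ln m$. Let $r_j$ be the ratio of the mean of $w_0+w_j$ to its standard deviation under $q$. By (4), $\lfloor m/k\rfloor\,\bar\Phi(r_j)\le\ln m$. So
$$r_j\ge(1-o(1))\sqrt{2\ln m}\qquad\text{for every }j.$$

Because the prior is a product measure, the chain rule gives
$$\ln m\ge\mathrm{KL}(q)\ge\sum_{j=1}^k\mathbf E_q\,\mathrm{KL}\big(q(w_j\mid w_0)\,\|\,N(0,1)\big)\ge\sum_{j=1}^k\Big[\tfrac12(\mathbf E_qw_j)^2+d\big(\operatorname{Var}_q(w_j\mid w_0)\big)\Big].$$
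Some term of the last sum is at most $1/\ln\ln m$. For that $j$ we have $\mathbf E_qw_j=o(1)$ and
$$\operatorname{Var}_q(w_0+w_j)\ge\operatorname{Var}_q(w_j\mid w_0)\ge1-o(1).$$
The bound on $r_j$ now forces $\mathbf E_qw_0\ge(1-o(1))\sqrt{2\ln m}$. Hence
$$F_{\rm EP}=G(q)\ge\tfrac12(\mathbf E_qw_0)^2\ge(1-o(1))\ln m.$$
Dividing by $F$ completes the proof. ∎
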